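# A Short Proof of Strong Convergence of the Inertial Shrinking Projection Algorithm for Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Alizadeh and Moradlou on strong convergence of an inertial shrinking projection algorithm for a relatively nonexpansive mapping of a uniformly convex and uniformly smooth Banach space. The proof rests on two algebraic identities and on the definitions of uniform convexity and smoothness. It uses no continuity property of the duality mapping or its inverse, no variational characterization of the generalized projection and no weakly convergent subsequences. As a by-product, the theorem holds in every uniformly convex and smooth Banach space, provided that the inertial parameters are bounded and the averaging parameters satisfy $\liminf(1-\eta_n\rho_n)>0$.

2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

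*Key words and phrases.* Inertial algorithm, Shrinking projection method, Relatively nonexpansive mapping, Strong convergence.

## 1. Introduction and Preliminaries

Inertial algorithms, which extrapolate from the last two iterates before taking a step, go back to Polyak [11]. They are often combined with projections onto a decreasing sequence of convex sets in order to obtain convergence in norm. This paper concerns the convergence proof for one such combination.

Let $X$ be a real Banach space with dual $X^*$. It is *uniformly convex* if, for each $\varepsilon>0$, there is $\delta>0$ such that unit vectors $a,b$ with $\|a-b\|\ge\varepsilon$ satisfy $\|(a+b)/2\|\le1-\delta$. It is *smooth* if
$$\lim_{s\to0}\frac{\|a+sb\|-\|a\|}{s}\tag{1.1}$$
exists for all unit vectors $a,b$, and *uniformly smooth* if the convergence is uniform in $a,b$.

From now on, $X$ is uniformly convex and smooth. The normalized duality mapping $J$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection from $X$ onto $X^*$ [13]. This fact is needed only to write down the algorithm. For $a,b,x\in X$, put
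$$\phi(a,x)=\|a\|^2-2\langle a,Jx\rangle+\|x\|^2,\qquad D(a,b)=\|a\|^2+\|b\|^2-\tfrac12\|a+b\|^2 .$$
These functions have the following properties:

(A1) $(\|a\|-\|x\|)^2\le\phi(a,x)\le\|a\|^2-\|x\|^2+2\|a-x\|\,\|x\|$,

(A2) $\phi(a,x)+\phi(b,x)=D(a,b)+2\phi\big(\frac{a+b}2,x\big)$,

(A3) $\frac12(\|a\|-\|b\|)^2\le D(a,b)\le\phi(a,b)$.

For (A1), apply $\langle v,Jx\rangle\le\|v\|\|x\|$ to $v=a$ and to $v=x-a$. Identity (A2) follows by expanding both sides. In (A3), the first inequality is the triangle inequality, and the second follows from (A2) with $x=b$.

Following Alber [1], the *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ over $K$. It exists whenever $K\subset X$ is nonempty, closed and convex (see also Remark 1.2).

Let $F(T)$ be the fixed point set of $T:X\to X$. Let $\hat F(T)$ be the set of weak limits of sequences $\{x_n\}$ with $\|x_n-Tx_n\|\to0$. The mapping $T$ is *relatively nonexpansive* [10] if:

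(i) $F(T)\neq\emptyset$;

(ii) $\phi(q,Tx)\le\phi(q,x)$ for all $q\in F(T)$ and $x\in X$;

(iii) $\hat F(T)=F(T)$.

In 2008, Takahashi, Takeuchi and Kubota [14] introduced the shrinking projection method for nonexpansive mappings in Hilbert spaces.

In 2009, Kimura and Takahashi [9] gave a proof through Mosco convergence of the shrinking sets. They treat relatively nonexpansive mappings, without inertia, in reflexive and strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm. Another approach to methods of this kind is to show directly that the iterates form a Cauchy sequence; see Su, Wang and Shang [12] and, in Hilbert spaces, Bauschke, Chen and Wang [5].

In 2018, Chidume, Ikechukwu and Adamu [7] studied an inertial version in uniformly convex and uniformly smooth spaces. Alizadeh and Moradlou [2] added a second averaging step and obtained the theorem stated below as Corollary 2.3.

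Recently, Uba [15, Theorem 4.4] applied the Cauchy approach to an inertial Bregman scheme with arbitrary bounded inertial parameters. Once the two averaging steps of [2] are merged, that argument adapts to the theorem of [2], and it is the most direct earlier proof known to us. In the present setting it draws on:

- Alber's inequality $\phi(a,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(a,x)$ for $a\in K$ [1];
- the lemma of Kamimura and Takahashi [8] that $\phi(a_n,b_n)\to0$ implies $a_n-b_n\to0$ for bounded sequences;
- closedness and convexity of $F(T)$ [10];
- uniform continuity of $J$ on bounded sets;
- uniform continuity of $J^{-1}$ on bounded sets.

The proof in [2] uses all five, together with weak compactness, weak lower semicontinuity of the norm and the Kadec–Klee property. Our only auxiliary result is the following lemma, which restates the two hypotheses on $X$ in terms of $D$.

**Lemma 1.1.** *Let $X$ be uniformly convex and smooth.*

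(a) *If $\{a_n\}$ is bounded and $D(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$.*

(b) *For all $p,h\in X$, we have $D(p+sh,p-sh)=o(s)$ as $s\to0$.*

*Proof.* (a) Otherwise, along a subsequence, $\|a_n-b_n\|\ge\varepsilon>0$ and $\|a_n\|\to r$. By (A3), $\|b_n\|\to r$. Hence $r\ge\varepsilon/2$, and $\|a_n+b_n\|\to2r$ by the definition of $D$. The unit vectors $a_n/\|a_n\|$ and $b_n/\|b_n\|$ are then eventually at distance at least $\varepsilon/(2r)$, while the norm of their midpoint tends to $1$. This contradicts uniform convexity.

(b) The function $g(s)=\|p+sh\|^2$ is differentiable at $0$. This is clear if $p=0$ or $h=0$, and follows from (1.1) otherwise. Thus $D(p+sh,p-sh)=g(s)+g(-s)-2g(0)=o(s)$. □

**Remark 1.2.** The lemma also shows that $\Pi_Kx$ exists for nonempty closed convex $K$. Let $\{a_n\}\subset K$ satisfy $\phi(a_n,x)\to\gamma=\inf_K\phi(\cdot,x)$. This sequence is bounded by (A1), and (A2) gives $D(a_n,a_m)\le\phi(a_n,x)+\phi(a_m,x)-2\gamma$. So every minimizing sequence is Cauchy, which yields existence and uniqueness of the minimizer.

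Several ingredients of our proof are known. The Cauchy approach is that of [5, 12, 15]. Lemma 1.1 and the midpoint argument for nearest points are classical; see [6] for the relation between uniform convexity and Bregman distances. Identities (A2) and (2.2) below are instances of the standard relation between Bregman distances and the gap in Jensen's inequality (see, e.g., [4]). Estimate (2.3) appears in Aoyama, Kimura and Kohsaka [3, proof of Theorem 5.5], where it is combined with uniform convexity of $X^*$.

The part that we have not seen elsewhere is Step 3 of the proof. There, the single inequality (2.5) replaces the usual passage to $X^*$ and back, and so removes the need for any continuity of $J$ or $J^{-1}$.

## 2. Main Results

We prove the convergence theorem under the hypotheses that the argument uses. The theorem of [2] is a special case.

**Theorem 2.1.** *Let $X$ be a uniformly convex and smooth real Banach space, and let $T:X\to X$ be relatively nonexpansive. Let $\{\mu_n\}$ be a bounded real sequence, and let $\eta_n,\rho_n\in[0,1]$ satisfy*
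$$\liminf_{n\to\infty}(1-\eta_n\rho_n)>0 .$$
*Choose $t_0,t_1\in X$, put $K_1=X$ and, for $n\ge1$, define*
$$\begin{cases}
u_n=t_n+\mu_n(t_n-t_{n-1}),\\
z_n=J^{-1}\big(\rho_nJu_n+(1-\rho_n)JTu_n\big),\\
y_n=J^{-1}\big(\eta_nJz_n+(1-\eta_n)JTu_n\big),\\
K_{n+1}=\{x\in K_n:\ \phi(x,y_n)\le\phi(x,u_n)\},\\
t_{n+1}=\Pi_{K_{n+1}}t_0 .
\end{cases}\tag{2.1}$$
*Then $\{t_n\}$ is well defined, $\Pi_{F(T)}t_0$ exists, and $t_n\to\Pi_{F(T)}t_0$ in norm.*

*Proof.* Put $\lambda_n=1-\eta_n\rho_n$.

**Step 1.** *Each $K_n$ is closed and convex and contains $F(T)$.*

This holds for $K_1$. Suppose that it holds for $K_n$ and that $t_0,\dots,t_n$ are defined. The function
$$\ell_n(x)=\phi(x,u_n)-\phi(x,y_n)$$
is continuous and affine, so $K_{n+1}=K_n\cap\{\ell_n\ge0\}$ is closed and convex. Since $Jy_n=(1-\lambda_n)Ju_n+\lambda_nJTu_n$, all terms involving $x$ cancel in
$$\begin{aligned}
c_n&:=(1-\lambda_n)\phi(x,u_n)+\lambda_n\phi(x,Tu_n)-\phi(x,y_n)\\
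&\phantom{:}=\ell_n(x)+\lambda_n\big(\phi(x,Tu_n)-\phi(x,u_n)\big).
\end{aligned}\tag{2.2}$$
Thus $c_n$ does not depend on $x$. Taking $x=y_n$ in the first line and $x=q\in F(T)$ in the second, we get
$$0\le c_n\le\ell_n(q)\qquad(q\in F(T)).\tag{2.3}$$
Hence $F(T)\subset K_{n+1}$, and $t_{n+1}$ is defined.

**Step 2.** *The sequence $\{t_n\}$ converges to a point $p\in\bigcap_nK_n$.*

For $n\ge2$, the number $d_n=\phi(t_n,t_0)$ is the minimum of $\phi(\cdot,t_0)$ over $K_n$. By Step 1, $d_n\le d_{n+1}\le\phi(q,t_0)$ for every $q\in F(T)$. So $d_n$ increases to a finite limit $d$, and $\{t_n\}$ is bounded by (A1). If $a\in K_n$, then $(t_n+a)/2\in K_n$, and (A2) with $x=t_0$ gives
$$D(t_n,a)\le\phi(a,t_0)-d_n\qquad(a\in K_n).\tag{2.4}$$
In particular, $D(t_n,t_m)\le d-d_n$ for $m\ge n$. By Lemma 1.1(a), $\|t_n-t_{m_n}\|\to0$ for every choice of indices $m_n\ge n$; that is, $\{t_n\}$ is Cauchy. Its limit $p$ lies in every $K_n$, because these sets are closed and decreasing.

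**Step 3.** *The point $p$ is fixed by $T$.*

As $\{\mu_n\}$ is bounded, $u_n\to p$, and so $\phi(p,u_n)\to0$ by (A1). Fix $q\in F(T)$ and $s\in(0,1)$, and put
$$a=p+s(q-p),\qquad b=p-s(q-p).$$
The affine function $\ell_n$ satisfies $\ell_n(p)\ge0$ and $\ell_n(q)\ge c_n$. Using this, then $\phi\ge0$, and then (A2), we obtain
$$s\,c_n\le\ell_n(a)\le\phi(a,u_n)+\phi(b,u_n)=D(a,b)+2\phi(p,u_n).\tag{2.5}$$
Therefore $\limsup_nc_n\le D(a,b)/s$. Letting $s\to0$ gives $c_n\to0$, by Lemma 1.1(b).

Now take $x=p$ in (2.2). Since $\ell_n(p)\ge0$ and $\liminf\lambda_n>0$, for large $n$ we have
$$\phi(p,Tu_n)\le\phi(p,u_n)+c_n/\lambda_n\to0 .$$
By (A3) and Lemma 1.1(a), $Tu_n\to p$. Since also $u_n\to p$, it follows that $p\in\hat F(T)=F(T)$.

**Step 4.** *We have $p=\Pi_{F(T)}t_0$.*

By Step 2, $\phi(p,t_0)=d\le\phi(q,t_0)$ for every $q\in F(T)$. If equality holds for some $q$, then (2.4) gives $D(t_n,q)\le d-d_n\to0$, so $t_n\to q$ and $q=p$. Thus $p$ is the unique minimizer of $\phi(\cdot,t_0)$ over $F(T)$. □

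**Remark 2.2.** Condition (iii) enters only in the last line of Step 3. It may therefore be replaced by the requirement that $x_n\to p$ and $Tx_n\to p$ imply $Tp=p$, which every continuous mapping satisfies. This weakening is a familiar benefit of the Cauchy approach [5, 12].

We now recover the main theorem of Alizadeh and Moradlou. Their scheme is printed with $K_0=X$ and with $x_{n+1}$ in its last line. Since $t_0$ and $t_1$ are prescribed, we read these as $K_0=K_1=X$ and $t_{n+1}$, which gives (2.1).

**Corollary 2.3** ([2, Theorem 2.1]). *Let $X$ be a uniformly convex and uniformly smooth real Banach space, and let $T:X\to X$ be relatively nonexpansive. Suppose that $\mu_n\in(0,1)$, $\eta_n,\rho_n\in[0,1]$ and*
$$\liminf_{n\to\infty}(1-\eta_n)>0,\qquad\lim_{n\to\infty}\rho_n=1 .$$
*Then the sequence (2.1) converges strongly to $\Pi_{F(T)}t_0$.*

*Proof.* The space is smooth and $1-\eta_n\rho_n\ge1-\eta_n$, so Theorem 2.1 applies. □

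**Corollary 2.4.** *Let $T$ be a nonexpansive self-mapping of a real Hilbert space with $F(T)\ne\emptyset$, and let the parameters be as in Theorem 2.1. Then the sequence (2.1), with $J$ the identity, converges strongly to the point of $F(T)$ nearest to $t_0$.*

*Proof.* Here $\phi(a,x)=\|a-x\|^2$, so $T$ satisfies (i) and (ii). As $T$ is continuous, Remark 2.2 applies. □

## 3. Illustrations

The following examples play no part in the proof. They show that the hypotheses of Theorem 2.1 are strictly weaker than those of Corollary 2.3.

### 3.1. Finite Dimensional Case

**Example 3.1.** Let $X=\mathbb R$, $Tx=x/2$ and $t_0=t_1=1$. Take $\mu_n=2/5$, $\eta_n=2/3$ and $\rho_n=1/2$, so that $\rho_n\not\to1$. Then $y_n=2u_n/3$, and for $u_n>0$ the new constraint in $K_{n+1}$ is $x\le5u_n/6$. The sequence
$$s_n=3(2/3)^n-2(1/2)^n$$
is positive and nonincreasing, with $s_0=s_1=1$ and $s_{n+1}=\frac56\big(s_n+\frac25(s_n-s_{n-1})\big)$. By induction, $K_{n+1}=(-\infty,s_{n+1}]$ for $n\ge1$. Hence $t_n=s_n$, which tends to the fixed point $0$.

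### 3.2. Infinite Dimensional Case

**Example 3.2.** We construct a space covered by Theorem 2.1 in which $J$ is not norm continuous. For $f=(f_1,f_2,\dots)\in\ell^2$, put
$$|f|^2=\max\Big\{f_1^2,\ \sum_{k\ge2}f_k^2\Big\}+\sum_{k\ge1}2^{-k}f_k^2 .$$
This is an equivalent strictly convex norm, so $N(x)=\sup\{\langle x,f\rangle:|f|\le1\}$ is an equivalent smooth norm. Let $X$ be $\ell^2$ with the norm given by $\|x\|^2=\|x\|_2^2+N(x)^2$. Then $X$ is smooth, and it is uniformly convex because $D(a,b)\ge\frac12\|a-b\|_2^2$.

Let $\{e_k\}$ be the standard basis. We have $N(e_1)^2=2/3$. For $s>0$ and $k\ge2$, testing against $e_1\pm e_k$ gives $N(e_1\pm se_k)^2\ge(1+s)^2/(\frac32+2^{-k})$. Consequently,
$$\liminf_{k\to\infty}D(e_1+se_k,e_1-se_k)\ge\tfrac43\big((1+s)^2-1\big)\ge\tfrac83s .$$
Since $\{e_k\}$ is bounded, $\|\cdot\|^2$ is not Fréchet differentiable at $e_1$. Its Gâteaux derivative $2J$ is therefore not norm continuous there, and $X$ is not uniformly smooth. Arguments that rely on norm continuity of $J$ are unavailable in this space, while Theorem 2.1 applies to every relatively nonexpansive self-mapping of it.

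**Conclusion.** The theorem of Alizadeh and Moradlou follows from the identities (A2) and (2.2) and the definitions of uniform convexity and smoothness. Uniform convexity makes the iterates converge, and differentiability of the squared norm at the limit, in a single direction, forces $c_n\to0$. Uniform smoothness can thus be weakened to smoothness, and the condition $\rho_n\to1$ can be dropped.

## References

1. Ya. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: A. G. Kartsatos (Ed.), Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, (1996), pp. 15–50.
2. S. Alizadeh and F. Moradlou, *Inertial shrinking projection algorithm for relatively nonexpansive mappings*, Sahand Commun. Math. Anal., 23 (1) (2026), pp. 39–59.
3. K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628 (2012).
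4. A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res., 6 (2005), pp. 1705–1749.
5. H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639 (2012).
6. D. Butnariu, A. N. Iusem and C. Zălinescu, *On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces*, J. Convex Anal., 10 (2003), pp. 35–61.
7. C. E. Chidume, S. I. Ikechukwu and A. Adamu, *Inertial algorithm for approximating a common fixed point for a countable family of relatively nonexpansive maps*, Fixed Point Theory Appl., (2018), Article 9.
8. S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim., 13 (2002), pp. 938–945.
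9. Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl., 357 (2009), pp. 356–363.
10. S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory, 134 (2005), pp. 257–266.
11. B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (5) (1964), pp. 1–17.
12. Y. Su, D. Wang and M. Shang, *Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings*, Fixed Point Theory Appl., (2008), Article ID 284613.
13. W. Takahashi, Nonlinear Functional Analysis, Yokohama Publishers, Yokohama, (2000).
14. W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 341 (2008), pp. 276–286.
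15. M. O. Uba, *Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings*, arXiv:2606.00528 (2026).
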